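# Exact minimax asymptotics for the Hausdorff moment problem

Claude

*Autonomous unpublished manuscript*

*Abstract*: A function on $[-1,1]$ is to be estimated from its moments, each observed with an independent Gaussian error of size $\varepsilon$. For Legendre–Sobolev smoothness $r$, Pham Ngoc (2007) gave the order $[\log(1/\varepsilon)]^{-2r}$ of the minimax mean integrated squared error. For every $r>0$ we compute this risk up to a factor $1+o(1/\log(1/\varepsilon))$. The answer has four explicit terms. The first gives the sharp constant $(\pi/4)^{2r}$, and the second involves the first zero of the Airy function. A linear estimator attains all four terms, and an estimator that does not know the smoothness class attains the first two. The Legendre projection estimator misses the sharp constant at every truncation level.

*Key words and phrases:* Exact minimax risk, Hausdorff moment problem, severely ill-posed problems, Airy function, adaptive estimation.

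*MSC Subject Classification:* 62G05, 62C20, 44A60.

## 1. Introduction

A function on a bounded interval is determined by its moments, but it does not depend continuously on them. This instability has mostly been studied for deterministic errors. Talenti (1987) regularizes the problem by truncating the Legendre expansion. Gerth, Hofmann, Hofmann and Kindermann (2021) prove conditional stability under a Sobolev bound and exclude stability of Hölder type. Hofmann and Mathé (2021) study the composition of the moment operator with Sobolev embeddings.

For random errors, Goldenshluger and Spokoiny (2004) obtained a logarithmic upper bound for the recovery of a planar convex set. The closest work to ours is Pham Ngoc (2007), whose model and smoothness scale we keep. Its two theorems state that the minimax risk lies between two unspecified multiples of $[\log(1/\varepsilon)]^{-2r}$, and that a Legendre projection estimator attains this order. We know of no earlier determination of the leading constant.

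We prove that the minimax risk over the Sobolev ball of squared radius $Q$ equals

$$
Q\Big[L+a_1\Big(\frac L2\Big)^{1/3}-\frac{4r}{\pi}\log L+C_{r,Q}+o(1)\Big]^{-2r},
\qquad L=\frac4\pi\log\frac1\varepsilon .
$$

Here $-a_1=-2.338\ldots$ is the first zero of the Airy function, and $C_{r,Q}$ is given explicitly in (2.3).

Exact minimax constants go back to Pinsker (1980). For severely ill-posed problems, Golubev and Khasminskii (1999) showed that linear estimators can be minimax to second order. Sharp adaptation was studied by Cavalier, Golubev, Lepski and Tsybakov (2004) and by Butucea and Tsybakov (2008). In these works, smoothness is measured in the representation that diagonalizes the operator. In the moment problem the two structures do not commute, and this produces the term of order $L^{1/3}$.

Several of our tools are classical. The substitution $x=\tanh u$ is the one that diagonalizes the finite Hilbert transform (Koppelman and Pincus (1959), Richard and Umeda (2019)). The resulting multiplier is familiar from the Hilbert matrix (Rosenblum (1958)). The use of a penalized quadratic form in optimal recovery follows Melkman and Micchelli (1979). Symmetric two-point priors for weak signals appear in Casella and Strawderman (1981). Lemma 5 is a weighted version of the usual semiclassical functional calculus (see Helffer and Robert (1983)).

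Section 2 describes the model and the estimators and states the theorems. Section 3 derives them from an eigenvalue expansion, and Section 4 concludes. The expansion and the other analytic lemmas are proved in the Appendix.

## 2. Statement of the problem

**2.1 The model.** For a real function $f\in L^2[-1,1]$ we observe

$$
y_k=\mu_k(f)+\varepsilon\xi_k,\qquad \mu_k(f)=\int_{-1}^1x^kf(x)\,dx,\qquad k=0,1,\dots, \tag{2.1}
$$

with independent standard normal $\xi_k$. Write $Af=(\mu_k(f))_{k\ge0}$. The operator $A:L^2[-1,1]\to\ell^2$ is bounded and injective (Lemma 2). For $z\in\ell^2$, the series $\langle y,z\rangle=\sum z_ky_k$ defines a normal variable with mean $\langle Af,z\rangle$ and variance $\varepsilon^2\|z\|^2$.

Let $P_k(x)=\sum_j\beta_{k,j}x^j$ be the orthonormal Legendre polynomials, and put $\theta_k=\langle f,P_k\rangle$. Let $\Pi_n$ be the projection onto polynomials of degree at most $n$. Define the self-adjoint operator $K$ by $KP_k=kP_k$. For $r,Q>0$, the Sobolev ball and its minimax risk are

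$$
W(r,Q)=\Big\{f:\ \|K^rf\|^2=\sum_kk^{2r}\theta_k^2\le Q\Big\},\qquad
R_\varepsilon=\inf_{\hat f}\sup_{f\in W(r,Q)}\mathbb E_f\|\hat f-f\|^2 .
$$

The infimum is over all estimators.

The estimator of Pham Ngoc (2007) is $\hat f_N=\sum_{k\le N}(\sum_j\beta_{k,j}y_j)P_k$. The errors in its coefficients are correlated, although the lower bound in that preprint treats them as independent. We therefore work directly with (2.1).

Put $c(u)=\cosh u$ and $D=-i\,d/du$. The map $Uf(u)=f(\tanh u)/c(u)$ is unitary from $L^2[-1,1]$ onto $L^2(\mathbb R)$. By Lemma 2,

$$
UA^*AU^{-1}=\sigma(D),\qquad \sigma(\omega)=\frac{\pi}{\cosh(\pi\omega/2)} . \tag{2.2}
$$

Since $\sigma(L)\asymp\varepsilon^2$, the number $L=\frac4\pi\log(1/\varepsilon)$ is the frequency at which the signal disappears into the noise.

**2.2 The estimation procedure.** For $\tau>0$ let

$$
H_\tau=K^{2r}+\tau A^*A,\qquad \langle f,g\rangle_\tau=\langle K^rf,K^rg\rangle+\tau\langle Af,Ag\rangle .
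$$

This operator is positive definite, has compact resolvent and preserves parity. Its eigenvalues on even $(+)$ and odd $(-)$ functions are denoted by $\lambda_1^\pm(\tau)\le\lambda_2^\pm(\tau)\le\cdots$.

Now take

$$
\tau=\frac{Q}{2\varepsilon^2},\qquad n=\lceil \exp(\log^2L)\rceil,\qquad \tau'=\tau/n^2 .
$$

Let $e_\pm$ be real unit eigenfunctions of $H_\tau$, of the respective parities, for $\lambda_\pm=\lambda^\pm_1(\tau)$. We start from a Tikhonov estimator with very small variance and replace two of its coordinates:

$$
\tilde f=\sum_{k=0}^n\tau'\langle y,AH_{\tau'}^{-1}P_k\rangle P_k,\qquad
\hat f_\varepsilon=\tilde f+\sum_\pm\Big(\frac{\tau}{\lambda_\pm}\langle y,Ae_\pm\rangle-\langle\tilde f,e_\pm\rangle\Big)e_\pm .
$$

Our second estimator depends on neither $r$ nor $Q$. Put $\Omega_\varepsilon=L-2\log^2L$ and $y'=y-2^{-1/2}y_0AP_0$, and define

$$
\Sigma=U^{-1}\big(\sigma^{-1}\mathbf 1_{[-\Omega_\varepsilon,\Omega_\varepsilon]}\big)(D)\,U,\qquad
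f^*_\varepsilon=2^{-1/2}y_0P_0+\sum_{k=1}^n\langle y',A\Sigma P_k\rangle P_k .
$$

Let $-a_1=-2.338\ldots$ and $-a_2=-4.087\ldots$ be the first two zeros of $\mathrm{Ai}$, and let $\gamma$ be Euler's constant. Set

$$
p(v)=\log\frac{\cosh^{2r}v-1}{rv^2},\qquad
b_r=\frac4\pi\Big(\gamma+\int_0^\infty\frac{p(v)}{\sinh^2 2v}\,dv\Big),
$$

$$
N_\varepsilon=L+a_1\Big(\frac L2\Big)^{1/3}-\frac{4r}\pi\log L+C_{r,Q},\qquad
C_{r,Q}=\frac2\pi\log\frac{4Q}{\pi r}+b_r-\frac12 . \tag{2.3}
$$

Throughout, $r,Q>0$ are fixed, $\varepsilon$ is sufficiently small, and constants may depend on $r$ and $Q$.

**Theorem 1 (upper bound).** *The linear estimator $\hat f_\varepsilon$ satisfies*

$$
\sup_{f\in W(r,Q)}\mathbb E_f\|\hat f_\varepsilon-f\|^2\le Q\big(N_\varepsilon-CL^{-1/12}\big)^{-2r}.
$$

**Theorem 2 (lower bound).** *The minimax risk satisfies*

$$
R_\varepsilon\ge Q\big(N_\varepsilon+CL^{-1/6}\big)^{-2r}.
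$$

Together these give the formula of the Introduction. In particular,

$$
R_\varepsilon\sim Q(\pi/4)^{2r}[\log(1/\varepsilon)]^{-2r}.
$$

**Theorem 3.** *(i) For every $r,Q>0$,*

$$
\sup_{f\in W(r,Q)}\mathbb E_f\|f^*_\varepsilon-f\|^2=Q\big[L+(a_1+o(1))(L/2)^{1/3}\big]^{-2r}.
$$

*(ii) For the Legendre projection estimators,*

$$
\lim_{\varepsilon\to0}\frac1{R_\varepsilon}\inf_N\sup_{f\in W(r,Q)}\mathbb E_f\|\hat f_N-f\|^2
=\Big(\frac4\pi\log(1+\sqrt2)\Big)^{2r}=(1.122\ldots)^{2r}.
$$

## 3. Proofs

We write $O(L^{-\infty})$ for a quantity that is $O(L^{-d})$ for every $d$. The main analytic input is the following lemma, proved at the end of the Appendix.

**Lemma 1.** *Put $s=\frac2\pi\log\tau$ and*

$$
N(\tau)=s+a_1(s/2)^{1/3}-\frac{4r}\pi\log s+\frac2\pi\log\frac8{\pi r}+b_r-\frac12 .
$$

*For large $\tau$,*

$$
\lambda_1^\pm(\tau)^{1/(2r)}=N(\tau)+O(s^{-1/6}),\qquad
\lambda_2^\pm(\tau)^{1/(2r)}\ge N(\tau)+(s/2)^{1/3}.
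$$

**3.1 Proof of Theorem 1.** For $\tau=Q/(2\varepsilon^2)$ we have $s=L+\frac2\pi\log(Q/2)$. Lemma 1 gives

$$
\lambda_\pm=N_\varepsilon^{2r}\big(1+O(L^{-7/6})\big). \tag{3.1}
$$

Split $\lambda_\pm=m_\pm+v_\pm$, where $m_\pm=\|K^re_\pm\|^2$ and $v_\pm=\tau\|Ae_\pm\|^2$. For $|t|\le1$, Lemma 1 and the Rayleigh principle with test function $e_\pm$ give

$$
\frac{4rt}{\pi L}+O(L^{-7/6})=\frac{\lambda_1^\pm(e^t\tau)}{\lambda_\pm}-1\le(e^t-1)\frac{v_\pm}{\lambda_\pm}.
$$

Taking $t=L^{-1/12}$ and then $t=-L^{-1/12}$, we obtain

$$
\frac{v_\pm}{\lambda_\pm}=\frac{4r}{\pi L}+O(L^{-13/12}). \tag{3.2}
$$

*Variance.* Lemma 1 implies $H_{\tau'}\ge1$. Hence $\tau'\|AH_{\tau'}^{-1}P_k\|^2\le\langle P_k,H_{\tau'}^{-1}P_k\rangle\le1$. The total variance of $\tilde f$ is therefore at most $\varepsilon^2\tau'(n+1)=O(1/n)$. Since $\varepsilon^2\tau=Q/2$,

$$
\mathbb E_f\|\hat f_\varepsilon-\mathbb E_f\hat f_\varepsilon\|^2=\sum_\pm\frac{Qv_\pm}{2\lambda_\pm^2}+O(L^{-\infty}). \tag{3.3}
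$$

*Bias.* The map $f\mapsto\mathbb E_f\hat f_\varepsilon$ is linear and preserves parity. We first take $f\in W(r,Q)$ of one parity and omit the sign.

Let $B=I-\tau'H_{\tau'}^{-1}A^*A$. For $f,g$ in the domain of $K^r$ we have

$$
\langle Bf,g\rangle_{\tau'}=\langle K^rf,K^rg\rangle,\qquad
\langle f-Bf,g\rangle_{\tau'}=\tau'\langle Af,Ag\rangle .
$$

By the Cauchy–Schwarz inequality,

$$
\|Bf\|_{\tau'}\le\|K^rf\|,\qquad \|e-Be\|\le\|e-Be\|_{\tau'}\le\sqrt v/n . \tag{3.4}
$$

Moreover $f-\mathbb E_f\tilde f=Bf+(I-\Pi_n)(f-Bf)$, and the last term has norm at most $2\sqrt Q\,n^{-r}$.

Write $f=te+f_1$ with $\langle K^rf_1,K^re\rangle=0$, so that $\|K^rf\|^2=t^2m+\|K^rf_1\|^2$. By the eigenvalue equation, the coordinate of $f-\mathbb E_f\hat f_\varepsilon$ along $e$ is

$$
\langle f,e\rangle-\frac\tau\lambda\langle Af,Ae\rangle=\frac1\lambda\langle K^rf,K^re\rangle=\frac{tm}\lambda .
$$

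Its component orthogonal to $e$ is that of $f-\mathbb E_f\tilde f$. By (3.4), this component has norm at most $\|Bf_1\|+O(L^{-\infty})$.

The vectors $e$ and $Bf_1$ are orthogonal for $\langle\cdot,\cdot\rangle_{\tau'}$. In this inner product, the form $\|\cdot\|^2$ is represented by the compact operator $H_{\tau'}^{-1}$. Its trace on a plane is at most the sum of its two largest eigenvalues (Ky Fan's inequality). Thus, if $Bf_1\ne0$,

$$
\frac{\|Bf_1\|^2}{\|Bf_1\|^2_{\tau'}}\le\frac1{\lambda_1(\tau')}+\frac1{\lambda_2(\tau')}-\frac1{\|e\|_{\tau'}^2}.
$$

Here $\|e\|^2_{\tau'}\le\lambda$. Since $\log(\tau/\tau')=O(\log^2L)$, Lemma 1 gives, for some $\delta>0$,

$$
\lambda_1(\tau')=\lambda\big(1+O(L^{-1}\log^2L)\big),\qquad
\lambda_2(\tau')\ge\lambda(1+2\delta L^{-2/3}).
$$

So the ratio above is at most $\lambda^{-1}(1-\delta L^{-2/3})$, which is smaller than $m/\lambda^2$ by (3.2). Using (3.4) again,

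$$
\|f-\mathbb E_f\hat f_\varepsilon\|^2\le\frac{t^2m^2}{\lambda^2}+\frac m{\lambda^2}\|K^rf_1\|^2+O(L^{-\infty})
=\frac m{\lambda^2}\|K^rf\|^2+O(L^{-\infty}).
$$

For general $f\in W(r,Q)$, add the bounds for its even and odd parts to (3.3). The risk is at most

$$
Q\max_\pm\frac1{\lambda_\pm}\Big(1-\frac{v_\pm}{\lambda_\pm}\Big)+\frac Q2\sum_\pm\frac{v_\pm}{\lambda_\pm^2}+O(L^{-\infty}).
$$

By (3.1) and (3.2), the terms $4r/(\pi L)$ cancel and this equals $QN_\varepsilon^{-2r}(1+O(L^{-13/12}))$. ∎

**3.2 Proof of Theorem 2.** Let $\delta_+,\delta_-$ be independent uniform signs, and take

$$
f=\delta_+\rho_+e_++\delta_-\rho_-e_-,\qquad \rho_\pm^2=\frac{Q}{2m_\pm}.
$$

Then $\|K^rf\|^2=Q$, so $R_\varepsilon$ is at least the Bayes risk of this prior.

The sequences $Ae_+$ and $Ae_-$ have disjoint supports. The statistics $Z_\pm=\langle y,Ae_\pm\rangle/(\varepsilon\|Ae_\pm\|)$ are sufficient. Given the signs, they are independent with laws $\mathcal N(\delta_\pm\sqrt{\eta_\pm},1)$, where

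$$
\eta_\pm=\frac{\rho_\pm^2\|Ae_\pm\|^2}{\varepsilon^2}=\frac{v_\pm}{m_\pm}=O(1/L).
$$

The posterior mean of $\delta_\pm$ is $\tanh(\sqrt{\eta_\pm}Z_\pm)$. Its second moment is at most $\eta_\pm\mathbb EZ_\pm^2=\eta_\pm(1+\eta_\pm)$. Since $1/m_\pm=(1+\eta_\pm)/\lambda_\pm$,

$$
R_\varepsilon\ge\sum_\pm\rho_\pm^2(1-\eta_\pm-\eta_\pm^2)=\sum_\pm\frac Q{2\lambda_\pm}(1-2\eta_\pm^2-\eta_\pm^3).
$$

By (3.1), the right side is $QN_\varepsilon^{-2r}(1+O(L^{-7/6}))$. ∎

**3.3 Proof of Theorem 3.** Define the operator $J$ by $JP_0=0$ and $JP_k=j_kP_k$, where $j_k=(k(k+1))^{-1/2}$ for $k\ge1$. Note that

$$
1/k\le j_k+j_k^2. \tag{3.5}
$$

(i) By (2.2), $\|A\Sigma\|^2\le e^{\pi\Omega_\varepsilon/2}$. The variance of $f^*_\varepsilon$ is thus at most $C\varepsilon^2ne^{\pi\Omega_\varepsilon/2}=O(L^{-\infty})$.

Let $f_0=f-\theta_0P_0$ and $f_1=U^{-1}\mathbf 1_{\{|D|>\Omega_\varepsilon\}}Uf_0$. Then

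$$
f-\mathbb E_ff^*_\varepsilon=(\Pi_n-\Pi_0)f_1+(I-\Pi_n)f,
$$

so the squared bias is at most $\|f_1\|^2+Qn^{-2r}$. If $f_1\neq0$, put $g=f_1/\|f_1\|$ and $g_k=\langle g,P_k\rangle$. We have

$$
\|f_1\|^2=\langle g,f_0\rangle^2\le Q\sum_{k\ge1}k^{-2r}g_k^2,\qquad \|Ag\|^2\le2\pi e^{-\pi\Omega_\varepsilon/2}.
$$

Fix $b\in(0,a_1)$ and an integer $d\ge r$. Put $\Omega=\Omega_\varepsilon-\log^2L$ and $\Omega_b=\Omega+b(\Omega/2)^{1/3}$. Lemma 3(iii) gives $\|AJ^{2d}g\|\le C\|Ag\|$. Applying Lemma 3(i) to $J^{2d}g$, we get

$$
\|J^{2d+1}g\|\le\Omega_b^{-1}\|J^{2d}g\|+O(L^{-\infty}).
$$

Let $x=\|J^{2d+1}g\|^{1/(2d+1)}$. By Jensen's inequality, $\|J^tg\|\le x^t$ for $0<t\le2d+1$. Hence $x^{2d}(x-\Omega_b^{-1})\le O(L^{-\infty})$, and so $x\le\Omega_b^{-1}+O(L^{-\infty})$. Jensen's and Minkowski's inequalities with (3.5) now give

$$
\Big(\sum_{k\ge1}k^{-2r}g_k^2\Big)^{1/(2r)}\le\Big(\sum_{k\ge1}k^{-2d}g_k^2\Big)^{1/(2d)}\le\|J^dg\|^{1/d}+\|J^{2d}g\|^{1/d}\le x+x^2 .
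$$

The risk is therefore at most $Q(\Omega_b-C)^{-2r}$, uniformly over $W(r,Q)$. Since $b<a_1$ is arbitrary, the upper bound follows. Theorem 2 gives the reverse inequality.

(ii) The maximal risk of $\hat f_N$ is exactly

$$
\varepsilon^2\sum_{k\le N}\sum_j\beta_{k,j}^2+Q(N+1)^{-2r}.
$$

The nonzero coefficients of $P_k$ alternate in sign, so $\sum_j|\beta_{k,j}|=|P_k(i)|$. Consequently $\sum_j\beta_{k,j}^2$ lies between $|P_k(i)|^2/(k+1)$ and $|P_k(i)|^2$. By the Laplace–Heine formula, $|P_k(i)|^{1/k}\to1+\sqrt2$ (Szegő (1975), Theorem 8.2.1).

Put $N_0=\log(1/\varepsilon)/\log(1+\sqrt2)$ and fix $\delta\in(0,1)$. The variance is $O(\varepsilon^\delta)$ for $N\le(1-\delta)N_0$, and it tends to infinity for $N\ge(1+\delta)N_0$. The infimum over $N$ is therefore $(1+o(1))QN_0^{-2r}$. It remains to divide by $R_\varepsilon\sim QL^{-2r}$. ∎

## 4. Conclusion

The minimax risk for noisy Hausdorff moments is $Q(N_\varepsilon+o(1))^{-2r}$. At this precision, a linear estimator is minimax and a prior on four functions is least favourable. Cutting off frequencies in the variable $u=\operatorname{artanh}x$ gives the first two terms for all Sobolev balls at once, while cutting off the Legendre series loses a constant factor. We have not determined whether the third term can be attained without knowing $r$.

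## 5. Appendix

The Fourier transform is normalized to be unitary. We use $\int e^{-i\omega u}c(u)^{-1}du=\sigma(\omega)$.

**Lemma 2.** *The operator $A$ is bounded and injective, and (2.2) holds. If $f\in C^\infty[-1,1]$, then $UK(K+1)f=cD^2(c\,Uf)$.*

**Proof.** Let $f$ have compact support in $(-1,1)$ and put $g=Uf$. Since $1-\tanh u\tanh v=\cosh(u-v)/(c(u)c(v))$,

$$
\|Af\|^2=\iint\frac{f(x)f(x')}{1-xx'}\,dx\,dx'=\iint\frac{g(u)g(v)}{\cosh(u-v)}\,du\,dv=\int\sigma|\hat g|^2 .
$$

This extends to all $f$ by density. The last assertion follows from Legendre's equation $K(K+1)f=-((1-x^2)f')'$, because $(1-x^2)\,d/dx=d/du$. ∎

**Lemma 3.** *Fix $b>0$. For large $\Omega$, put $\Omega_b=\Omega+b(\Omega/2)^{1/3}$ and consider the inequality*

$$
\|Jf\|\le\Omega_b^{-1}\|f\|+Ce^{\pi\Omega/4}\|Af\| . \tag{5.1}
$$

*(i) If $b<a_1$, it holds for all real $f\in L^2[-1,1]$.*

*(ii) If $b<a_2$, it holds on a subspace of codimension at most one of the real even functions, and likewise of the real odd functions.*

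*(iii) In addition, $\|AJ^2f\|\le C\|Af\|$ for all $f$.*

**Proof.** As $|\theta_0|\le\|Af\|$, we may subtract $\theta_0P_0$ and assume $\theta_0=0$. Let $g=Uf$, and let $\phi$ be the Fourier transform of $g/c$. Then $\phi(0)=0$ and $\phi(-\omega)=\overline{\phi(\omega)}$. We claim that

$$
\int\big(|\phi|^2+|\phi'|^2\big)\le\|f\|^2,\qquad \|Jf\|^2=\int\frac{|\phi(\omega)|^2}{\omega^2}\,d\omega . \tag{5.2}
$$

The first relation follows from $1+u^2\le c^2$. For the second, let $f$ be a polynomial and put $w(u)=(J^2f)(\tanh u)$. Legendre's equation gives $-w''=g/c$ and $\|Jf\|^2=\int w'^2$, so Plancherel's theorem gives the identity. It extends to all $f$ by Hardy's inequality $\int|\phi|^2/\omega^2\le4\int|\phi'|^2$.

Next, $\phi=(2\pi)^{-1}\sigma*\hat g$, and both $\sigma$ and $\sigma'$ are $O(e^{-\pi|\omega|/2})$. The Cauchy–Schwarz inequality and (2.2) give

$$
|\phi(\omega)|^2+|\phi'(\omega)|^2\le Ce^{\pi|\omega|/2}\|Af\|^2 .
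$$

Using $\phi(0)=0$ near the origin, we deduce

$$
\int_0^\Omega\frac{|\phi|^2}{\omega^2}\,d\omega+|\phi(\Omega)|^2\le Ce^{\pi\Omega/2}\|Af\|^2. \tag{5.3}
$$

On $(\Omega,\infty)$ write $\phi=\phi_0+\phi(\Omega)e^{\Omega-\omega}$. Then $\phi_0(\Omega)=0$, and the two summands are orthogonal in $H^1(\Omega,\infty)$. By (5.2), (5.3) and the triangle inequality, (5.1) will follow from

$$
\int_\Omega^\infty\Big(|\phi_0'|^2+\big(1-\Omega_b^2/\omega^2\big)|\phi_0|^2\Big)\,d\omega\ge0 . \tag{5.4}
$$

Substitute $\omega=\Omega+lt$ with $l=(\Omega/2)^{1/3}$. Up to a positive factor, the left side becomes the Dirichlet form of $-d^2/dt^2+V_\Omega$ on $(0,\infty)$, where

$$
V_\Omega(t)=l^2\Big(1-\frac{(\Omega+bl)^2}{(\Omega+lt)^2}\Big).
$$

This potential increases in $t$ and tends to $t-b$ locally uniformly. Hence, for any fixed $b'>b$ and $R$, we have $V_\Omega\ge\min(t,R)-b'$ once $\Omega$ is large.

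The Dirichlet operator $-d^2/dt^2+t$ has lowest eigenvalues $a_1,a_2$. The first two eigenvalues of $-d^2/dt^2+\min(t,R)$ tend to these as $R\to\infty$. Indeed, their normalized eigenfunctions are bounded in $H^1$ and have asymptotically uniformly small tails, so they converge in $L^2$ along subsequences.

If $b<a_1$, choose $b'\in(b,a_1)$ and $R$ large to obtain (5.4). If $b<a_2$, choose $b'\in(b,a_2)$. Then (5.4) holds whenever the rescaled $\phi_0$ is orthogonal to the first eigenfunction of the truncated operator. This is one real linear condition in each parity class, because $\phi$ is real for even $f$ and purely imaginary for odd $f$. This proves (i) and (ii).

For (iii), put $w=J^2f$ and test $K(K+1)w=f$ against $x^k$. For $k\ge1$ this gives

$$
(k+1)\mu_k(w)-(k-1)\mu_{k-2}(w)=\mu_k(f)/k,
$$

where the second term is absent for $k=1$. Since $\mu_0(w)=0$, summation yields $(k+1)|\mu_k(w)|\le\sum_{j\ge1}|\mu_j(f)|/j\le C\|Af\|$. ∎

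The next lemma produces the constant $b_r$. Put $\kappa=\frac{\pi^2r}4e^{-\pi b_r/2}$.

**Lemma 4.** *There is a function $M$, holomorphic near the strip $0\le\operatorname{Im}z\le\pi/2$ and bounded on it by $e^{C(1+|z|)^2}$, such that $M(0)=1$ and $M'(0)=0$. For real $u$ it satisfies $|M^{(j)}(u)|\le C_jc(u)^{-r-1}$ for all $j\geq 0$, and*

$$
\kappa\,\frac{M(u+i\pi/2)}{(u+i\pi/2)^2}=-\frac{c(u)^{2r}-1}{u^2}\,M(u). \tag{5.5}
$$

**Proof.** The function $(\cosh^{2r}v-1)/(rv^2)$ is even, analytic and positive on $\mathbb R$, and it equals $1$ at the origin. For large $|\operatorname{Re}v|$ the term $\cosh^{2r}v$ dominates its numerator. So for some small $\delta>0$, the function $p$ is holomorphic and $O(1+|v|)$ on $|\operatorname{Im}v|\le2\delta$. Also $p(v)=O(v^2)$ at $0$.

Define

$$
Z(z)=\frac i\pi\int p(v)\big[\coth2(v-z)-\coth2v\big]\,dv .
$$

The path is $\mathbb R-2i\delta$ when $-\delta\le\operatorname{Im}z\le\pi/4$, and $\mathbb R+2i\delta$ when $\pi/4\le\operatorname{Im}z\le\pi/2+\delta$. Near $\operatorname{Im}z=\pi/4$ both paths can be moved to $\mathbb R$, so $Z$ is holomorphic. The bracket is bounded on the path, and it is $O(e^{-4(|v|-|z|)})$ for $|v|>|z|+1$. Hence $|Z(z)|\le C(1+|z|)^2$.

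For real $u$, the residue at $v=u$ gives $Z(u+i\pi/2)-Z(u)=p(u)$. Complex conjugation gives $\overline{Z(u)}=-Z(u+i\pi/2)$. Thus $\operatorname{Re}Z(u)=-p(u)/2$. Moreover,

$$
Z(0)=0,\qquad Z'(0)=\frac{4i}\pi\int_0^\infty\frac{p(v)}{\sinh^22v}\,dv .
$$

Now set

$$
M(z)=\Gamma(1-2iz/\pi)^2\,e^{Z(z)-ib_rz}.
$$

Then $M(0)=1$ and $M'(0)=4i\gamma/\pi+Z'(0)-ib_r=0$. The functional equation of $\Gamma$ gives

$$
M(u+i\pi/2)=-\frac4{\pi^2}(u+i\pi/2)^2e^{p(u)+\pi b_r/2}M(u),
$$

which is (5.5). Finally,

$$
|M(u)|=\frac{2u}{\sinh2u}\,e^{-p(u)/2}\le C(1+u^2)\,c(u)^{-r-2}.
$$

By Cauchy's estimates, $M'/M$ and its derivatives grow at most polynomially on $\mathbb R$. The bounds on $M^{(j)}$ follow. ∎

For the rest of the Appendix, $\Lambda$ is a large parameter and

$$
h=1/\Lambda,\qquad \ell=(\Lambda/2)^{1/3},\qquad \nu=\Lambda-a_1\ell,\qquad X=D-a_1\ell .
$$

Let $\mathcal S_\beta$ be the class of families $w=w_\Lambda$ of smooth complex functions on $\mathbb R$ such that

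$$
|w^{(j)}|\le C_{j,d}\,\ell^j\,c^\beta(1+h^4c)^{-d}\qquad\text{for all }j,d\ge0,
$$

with constants independent of $\Lambda$. For such a family,

$$
\|w^{(j)}\|\le C_j\,\ell^jh^{-4(|\beta|+1)}. \tag{5.6}
$$

Let $T$ be the image of $h^2(K+\frac12)^2$ under the unitary map $f\mapsto e^{-i\nu u}Uf$. Elements of $\mathcal S_\beta$ correspond to functions in $C^\infty[-1,1]$ that vanish to infinite order at $\pm1$. Since $h(\nu+D)=1+hX$ and $2h=\ell^{-3}$, Lemma 2 shows that on $\mathcal S_\beta$

$$
T=c^2+\ell^{-3}cXc+h^2\big(cX^2c+\tfrac14\big)=:c^2+\ell^{-2}Y. \tag{5.7}
$$

Here $Y$ is a differential operator of order two in $\ell^{-1}D$, whose coefficients and all their derivatives are $O(c^2)$. In particular, $Y$ maps $\mathcal S_\beta$ into $\mathcal S_{\beta+2}$.

**Lemma 5.** *Let $\Phi$, which may depend on $\Lambda$, be continuous on $\operatorname{Re}z\ge h^2/4$ and holomorphic inside. Suppose that $|\Phi(z)|\le C(1+|z|)^\alpha$ uniformly in $\Lambda$. If $w\in\mathcal S_\beta$ and $\beta+2\alpha<0$, then*

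$$
\|\Phi(T)w-\Phi(c^2)w\|=O(\ell^{-2}).
$$

**Proof.** For every integer $d\geq0$, (5.7) gives $(1+T)^dw\in(1+c^2)^dw+\ell^{-2}\mathcal S_{\beta+2d}$. After dividing $\Phi$ by $(1+z)^d$, it therefore suffices to treat $\alpha<0$.

The eigenvalues of $T$ are $h^2(k+\frac12)^2$. The lowest has eigenfunction $e^{-i\nu u}/c$. The component of $w$ along it is $O(\ell^{-\infty})$, by repeated integration by parts, (5.6) and $\nu\asymp\ell^3$. All other eigenvalues lie to the right of the line $\operatorname{Re}z=h^2$. With this line oriented upwards,

$$
\Phi(T)w=\frac1{2\pi i}\int\Phi(z)(T-z)^{-1}w\,dz+O(\ell^{-\infty}).
$$

On the line we have $\|(T-z)^{-1}\|\le Ch^{-2}(1+|z|)^{-1}$ and $|c^2-z|\ge c^2/2$. Put $R_z=(c^2-z)^{-1}$. Then $YR_z$ preserves $\mathcal S_\beta$ uniformly in $z$, and for every $m$

$$
(T-z)^{-1}w=\sum_{j<m}\ell^{-2j}R_z(-YR_z)^jw+\ell^{-2m}(T-z)^{-1}(-YR_z)^mw .
$$

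By (5.6), the last term contributes $O(\ell^{-2m}h^{-6-4|\beta|})$ to the integral. This is $O(\ell^{-2})$ for a large fixed $m$.

The term $j=0$ contributes $\Phi(c^2)w$. For $j\ge1$, Leibniz's rule writes $R_z(-YR_z)^jw$ as a finite sum of terms $w_k(c^2-z)^{-1-k}$, with $w_k\in\mathcal S_{\beta+2k}$ independent of $z$. Each integrates to $(-1)^kw_k\Phi^{(k)}(c^2)/k!$. By Cauchy's estimates this is $O(c^{\beta+2\alpha})$, and so it is bounded in $L^2$. ∎

**Proof of Lemma 1.** For large $\tau$, determine $\Lambda$ by

$$
2\pi\tau h^{2r}e^{-\pi\nu/2}=\kappa. \tag{5.8}
$$

Equivalently,

$$
\Lambda-a_1(\Lambda/2)^{1/3}+\frac{4r}\pi\log\Lambda=s+\frac2\pi\log\frac8{\pi r}+b_r .
$$

Hence $\Lambda=N(\tau)+\frac12+O(s^{-1/3})$. It suffices to prove two statements in each parity class:

(a) the second eigenvalue of $H_\tau$ exceeds $(\Lambda+\ell)^{2r}$;

(b) some eigenvalue equals $(\Lambda-\frac12+O(\Lambda^{-1/6}))^{2r}$.

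By (a), the eigenvalue in (b) must then be the first.

*Step 1: proof of (a).* Suppose (a) fails. Apply Lemma 3(ii) with $b=4$ and $\Omega=\nu-\log^2\nu$. The span of the first two eigenfunctions contains a real unit vector $f$ satisfying (5.1). For this vector, $\|K^rf\|\le(\Lambda+\ell)^r$, and (5.8) gives $\theta_0^2\le\|Af\|^2\le Ce^{-\pi\nu/2}$. Inequality (5.1) then yields

$$
\|Jf\|\le\big(\nu+4\ell-O(\log^2\nu)\big)^{-1}.
$$

Let $f_0$ be the normalization of $f-\theta_0P_0$. The normalizing factor is exponentially close to $1$. Jensen's inequality and (3.5) give

$$
\|K^rf_0\|^{-1/r}\le\sum_{k\ge1}k^{-1}\langle f_0,P_k\rangle^2\le\|Jf_0\|+\|Jf_0\|^2 .
$$

Thus $\Lambda+\ell\ge\nu+4\ell-O(\log^2\nu)$. This is impossible, because $\Lambda+\ell=\nu+(a_1+1)\ell$ and $a_1+1<4$.

*Step 2: an approximate eigenfunction.* Under the map $f\mapsto e^{-i\nu u}Uf$, the operator $h^{2r}H_\tau$ becomes $F(T)+V$. By (2.2) and (5.8),

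$$
F(z)=(\sqrt z-h/2)^{2r},\qquad V=\frac{\kappa\,e^{-\pi D/2}}{1+e^{-\pi(\nu+D)}} .
$$

Define the entire functions

$$
G(z)=\frac{\ell^2}{\mathrm{Ai}'(-a_1)}\int_0^\infty\mathrm{Ai}(t-a_1)e^{i\ell tz}\,dt,\qquad
E(z)=\frac1{\mathrm{Ai}'(-a_1)}\int_0^\infty\mathrm{Ai}''(t-a_1)e^{i\ell tz}\,dt .
$$

Airy's equation and integration by parts give

$$
XG=\ell^3E,\qquad z^2G=-1-E. \tag{5.9}
$$

Both integrands vanish at $t=0$. Two integrations by parts therefore show that, for $\operatorname{Im}z\ge0$,

$$
\ell^{-2}|G^{(j)}(z)|+|E^{(j)}(z)|\le C_j\ell^j(1+\ell|z|)^{-2}. \tag{5.10}
$$

Let $\chi(z)=\exp(-h\cosh(z/4))$. On $|\operatorname{Im}z|\le\pi$ its modulus is at most $\exp(-\frac13h\,c(\operatorname{Re}z)^{1/4})$. By Cauchy's estimates, $\chi$ and $\chi(\cdot+i\pi/2)$ belong to $\mathcal S_0$, and $M_h=M\chi$ belongs to $\mathcal S_{-r-1}$. For these three functions, the defining bounds hold even without the factor $\ell^j$.

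Our approximate eigenfunction is

$$
\psi=M_hG\in\ell^2\mathcal S_{-r-1}.
$$

Integrating over $|u|\le1/\ell$ gives $\|\psi\|^2\ge\ell^3/C$. In Steps 3 and 4, the $O$ terms in function identities are measured in $L^2(\mathbb R)$.

*Step 3: the smoothness term.* Put $q=(\sinh u/u)^2$. From (5.7) and (5.9),

$$
(T-1)\psi=-qM_h+(c^2-q)M_hE+\ell^{-3}c\,G\,D(cM_h)+h^2\big(cX^2c+\tfrac14\big)\psi .
$$

Each of the last three terms lies in $\ell^{-2}\mathcal S_{1-r}$:

- For the first, $c^2-q$ vanishes to second order at $0$, and $(u^2E)^{(j)}=O(\ell^{j-2})$ by (5.10).
- For the second, $(cM_h)'(0)=0$ because $M'(0)=0$, and $(uG)^{(j)}=O(\ell^{j+1})$.
- For the third, $h^2=\ell^{-6}/4$, each factor $X$ costs a factor $\ell$, and $\psi\in\ell^2\mathcal S_{-r-1}$.

Also $qM_h\in\mathcal S_{1-r}$. Apply Lemma 5 with $\beta=1-r$, $\alpha=r/2-1$ and

$$
\Phi(z)=(1+z)^{-r/2}\,\frac{F(z)-F(1)}{z-1}.
$$

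For $t\ge1$ we have $F'(t)=rt^{r-1}(1+O(h))$, and hence $F(t)-F(1)=(t^r-1)(1+O(h))$ uniformly. We obtain

$$
(1+T)^{-r/2}\big(F(T)-F(1)\big)\psi=-(1+c^2)^{-r/2}\,\frac{c^{2r}-1}{u^2}\,M\chi+O(\ell^{-2}). \tag{5.11}
$$

*Step 4: the observation term.* For fixed $\Lambda$, the function $\psi$ is holomorphic on $0\le\operatorname{Im}z\le\pi/2$ and decays there faster than any exponential. Shifting the contour in its Fourier transform gives $\kappa e^{-\pi D/2}\psi=\kappa\psi(\cdot+i\pi/2)=:\psi^\sharp$. By (5.5) and (5.9),

$$
\psi^\sharp(u)=\frac{c^{2r}-1}{u^2}\,M(u)\,\chi(u+i\pi/2)\,\big(1+E(u+i\pi/2)\big)\in\mathcal S_{r-1}.
$$

For every real $\omega$ and every $j$,

$$
0\le1-\frac1{1+e^{-\pi(\nu+\omega)}}\le e^{-\pi\nu/2}+(2|\omega|/\nu)^j .
$$

With (5.6), this shows that $\|V\psi-\psi^\sharp\|=O(\ell^{-\infty})$.

Apply Lemma 5 to $\psi^\sharp$, with $\Phi(z)=(1+z)^{-r/2}$ and $\beta=r-1$. Since $|E(u+i\pi/2)|\le C\ell^{-2}$ and $|\chi(u+i\pi/2)-\chi(u)|\le Chc^{1/4}$, we get

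$$
(1+T)^{-r/2}V\psi=(1+c^2)^{-r/2}\,\frac{c^{2r}-1}{u^2}\,M\chi+O(\ell^{-2}). \tag{5.12}
$$

*Step 5: proof of (b).* The main terms in (5.11) and (5.12) cancel. Moreover $1+F(T)+V\ge(1+T)^r/C$, so $(1+F(T)+V)^{-1}\le C(1+T)^{-r}$. The function $\Psi=U^{-1}(e^{i\nu u}\psi)$ therefore satisfies

$$
\big\|(1+h^{2r}H_\tau)^{-1/2}\big(h^{2r}H_\tau-F(1)\big)\Psi\big\|\le C\ell^{-2}.
$$

Since $H_\tau$ preserves parity, the same bound holds for the even and odd parts $\Psi_\pm$. One integration by parts gives

$$
\Big|\int e^{2i\nu u}\psi(u)\overline{\psi(-u)}\,du\Big|\le\nu^{-1}\|\psi\|\,\|\psi'\|\le C\|\psi\| .
$$

Hence $\|\Psi_\pm\|^2=(\frac12+o(1))\|\psi\|^2\ge\ell^3/C$.

By the spectral theorem, $h^{2r}H_\tau$ has in each parity class an eigenvalue $x$ with

$$
|x-F(1)|\le C\ell^{-7/2}\sqrt{1+x}.
$$

Thus $x=(1-h/2)^{2r}+O(\Lambda^{-7/6})$. Multiplying by $\Lambda^{2r}$ gives (b). ∎
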